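# Inequivalence of Weak and Strong Learning with Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Klivans, Patel, Stavropoulos and Vasilyan proved that distribution-free TDS learning and PQ learning are equivalent, by boosting a TDS learner's ability to tell two distributions apart. We ask whether its *accuracy* can also be boosted, as the accuracy of a PAC learner can. We show that it cannot, by any constant amount. If one-way functions exist, then for every $\theta\in(0,1/2)$ there is a class that is TDS learnable in polynomial time to error $\theta+o(1)$ under all distributions, but not to error $\theta-o(1)$. The lower bound holds even with membership queries and a known training distribution. The main ingredient is a keyed family of sets of measure about $\theta$ such that any high-entropy distribution that overweights a set reveals its key.

We also show that a single threshold $\tau$ governs both models: for every class, the polynomial-time tradeoff between error $\varepsilon$ and rejection rate $\eta$ is the line $\varepsilon=\tau(1-\eta)$. Finally, we prove an XOR lemma which implies that for halfspaces and decision trees, error $0.49$ can be boosted to any positive constant.

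## 1 Introduction

A classifier trained on one distribution may be useless on another, and without test labels its owner may never find out. Two models address this by letting the learner decline to answer. A PQ learner [GKKM20] may abstain on individual test points, provided it rarely abstains on the training distribution. A TDS learner [KSV24] may reject the whole test distribution, provided it accepts when there is no shift. In both models, wrong answers must be rare under every test distribution.

Klivans, Patel, Stavropoulos and Vasilyan [KPSV26] recently showed that the two models are computationally equivalent in the distribution-free setting. Their reduction is a boosting algorithm, but it does not improve accuracy: it turns a TDS learner with error $\varepsilon$ into a PQ learner with error $O(\varepsilon)$.

In PAC learning such constants are irrelevant, since error $0.49$ can be driven down to any $\varepsilon$ in time polynomial in $1/\varepsilon$ [Sch90]. The usual conditions for boosting hold here as well. The labels are noiseless, and the learner works for all distributions. There is also no statistical obstacle, because polynomially many samples suffice for any accuracy [GKKM20]. This suggests a question that, to our knowledge, has not been studied.

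*Does weak learning imply strong learning in the presence of distribution shift?*

### 1.1 Our Main Result

Let $\tau(\mathcal C)\in[0,1/2]$ be the infimum of the errors to which a class $\mathcal C$ can be TDS learned in polynomial time. A boosting theorem would imply that $\tau(\mathcal C)$ is always $0$ or $1/2$. We prove that, if one-way functions exist, **$\tau$ takes every value in $[0,1/2]$** (Theorem 3).

For example, some class can be learned to error $0.01$ under all training and test distributions, while no efficient algorithm achieves error $0.0099$. The lower bound applies to all efficient learners, not only to black-box boosters. It also survives the membership queries that [KPSV26] use to overcome hardness for halfspaces. Some assumption is necessary: if $\mathsf P=\mathsf{NP}$, the algorithm of [GKKM20] gives $\tau=0$ for every class of polynomial-size circuits.

### 1.2 What Can Be Boosted

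Since constant factors in the error matter, one might expect TDS and PQ learning to have different thresholds, or a PQ learner to gain much accuracy by abstaining more often. Neither happens. For every class, PQ learning with error $\varepsilon$ and rejection rate $\eta$ is efficient if $\varepsilon>\tau(1-\eta)$, and is not efficient if $\varepsilon<\tau(1-\eta)$ (Theorem 8). Together with the main result, this lists all possible polynomial-time tradeoffs, up to their boundary points.

Accuracy can be boosted for classes with more structure. We prove an XOR lemma for $\tau$ (Theorem 11), and deduce that halfspaces and decision trees have $\tau\in\{0,1/2\}$. The results of this subsection are unconditional.

### 1.3 Technical Overview

**Why Boosting Fails.** A booster concentrates on the points where it currently errs. Suppose that all training labels are negative, while a $\theta$ fraction of the test points are positive. The all-negative hypothesis has error $\theta$, and the booster has no visible mistakes to concentrate on. It is easy to hide the positive points, by placing them on the graph of a pseudorandom function $F_k$.

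The difficulty is to make hiding *impossible* above density $\theta$, for every test distribution. The usual tools, such as secret sharing, release a key once the *number* of good points is large. We need a threshold on their *fraction*, which holds however many samples the learner draws.

**A Key Revealed by Bias.** We keep only the part of the graph that lies above a set $B_k$ of measure about $\theta$. The uniform distribution gives $B_k$ this much mass and carries no information about $k$. We arrange that any distribution without heavy atoms that gives $B_k$ more mass reveals $k$.

The set is $B_k=\{y:\langle V(y),w(k)\rangle\ge t\}$, where $w$ is a list-decodable code of length $\ell$ and $V$ is a public random encoding. Bounded independence fools halfspaces. So if $B_k$ is overweighted, some low-degree moments of $V(y)$ correlate with a tensor power of $w(k)$. This correlation is tiny on the trivial scale. However, we show that the moment vector has norm *independent of $\ell$*, simultaneously for all distributions without heavy atoms. After normalization, the correlation is large enough for list decoding.

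The decoder also gives the matching lower bound. A hypothesis with error below $\theta$ would let us sample from a distribution that overweights $B_k$, and hence recover the key.

### 1.4 Related Work

**PQ and TDS Learning.** Kalai and Kanade [KK21] showed that PQ learning is equivalent to reliable learning. Their hardness results, and those of [KPSV26], relate error $\varepsilon$ to PAC learning unions of about $1/\varepsilon$ concepts. They do not exhibit a class that is easy at one constant error and hard at another. Our Lemma 9 is the reduction of [KPSV26], which builds on [LS05], modified so that it loses no constant factor.

**Limits of Boosting.** The closest negative result we know is due to Kalai and Servedio [KS05]: assuming one-way functions, no efficient black-box booster can go below the rate of random label noise. The guarantees of agnostic boosters also have an error floor that depends on the weak learner [BLM01, KMV08]. Our labels are noiseless, and our lower bound concerns the learning problem itself. Closure under XOR, in the tradition of [Yao82], was recently used for PAC boosting by Prairie and Tan [PT26].

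**Decoding and Moments.** Hiding a key among chaff points is the idea of the fuzzy vault [JS06], which concerns a point set of fixed size. Hardt and Moitra [HM13] found a threshold on the inlier fraction in worst-case subspace recovery. Our Lemma 4 is a level-$r$ inequality [O'D14] for the image of a random map. Its first level is an extractor property of the kind linked to soft decoding in [TZ04]. Recovering a key from a biased predicate goes back to [GL89], and sandwiching polynomials are a standard tool in testable learning [GKK23, KSV24].

## 2 Preliminaries

**Notation.** A concept class is a sequence $\mathcal C=(\mathcal C_n)$ of sets of functions $\{0,1\}^n\to\{\pm1\}$. We identify a concept with its set of positive points. A learner receives samples from a training distribution $\mathcal D$, labeled by an unknown $f\in\mathcal C_n$, and unlabeled samples from a test distribution $\mathcal Q$. Both distributions are arbitrary. As in [KPSV26], hypotheses may be randomized circuits, and error probabilities include their coins. For a vector $v$ and an index set $I$, we write $v_I=\prod_{i\in I}v_i$. The external results that we use are stated in Appendix A.

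### 2.1 TDS and PQ Learning

**Definition 1 (TDS learning [KSV24]).** A TDS learner with error $\varepsilon$ either rejects, or accepts and outputs $h:\{0,1\}^n\to\{\pm1\}$. With probability at least $1-\delta$:

- (*soundness*) if it accepts, then $\Pr_{\mathcal Q}[h\ne f]\le\varepsilon$;
- (*completeness*) if $\mathcal D=\mathcal Q$, then it accepts.

**Definition 2 (PQ learning [GKKM20]).** A PQ learner with error $\varepsilon$ and rejection rate $\eta$ outputs $h:\{0,1\}^n\to\{\pm1,\bot\}$. With probability at least $1-\delta$, we have $\Pr_{\mathcal Q}[h=-f]\le\varepsilon$ and $\Pr_{\mathcal D}[h=\bot]\le\eta$.

For constant $\varepsilon$ and $\eta$, a learner is *efficient* if it runs in time $\mathrm{poly}(n,1/\delta)$. We set
$$\tau(\mathcal C)=\inf\{\varepsilon:\mathcal C\text{ has an efficient TDS learner with error }\varepsilon\}.$$
Random guessing shows that $\tau(\mathcal C)\le1/2$. A learner *with membership queries* may also evaluate $f$ at points of its choice before it sees any test sample [KPSV26].

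## 3 Every Threshold Occurs

**Theorem 3.** *Suppose that there are one-way functions secure against polynomial-size circuits. For every $\theta\in(0,1/2]$ there are a class $\mathcal C$ of polynomial-size circuits and a function $\gamma=\gamma(n)\to0$ with the following properties.*

1. *$\mathcal C$ has a PQ learner with error $\theta+4\gamma$ and any rejection rate $\eta$, running in time $\mathrm{poly}(n,1/\eta,\log(1/\delta))$. It has a TDS learner with error $\theta+5\gamma$, running in time $\mathrm{poly}(n,\log(1/\delta))$.*
2. *$\mathcal C$ has no polynomial-time TDS learner with error $\theta-9\gamma$ and $\delta=1/3$. This holds even with membership queries, and even if $\mathcal D$ is uniform on a known subcube.*

*In particular, $\tau(\mathcal C)=\theta$.*

The construction has a key length $\kappa$ and a degree $r$ with $r_0\le r\le\kappa/2$, where $r_0$ is a large constant. Put
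$$\gamma=r^{-1/3}\le 1/10,\qquad \beta=\kappa^{-2r},\qquad \Lambda=6\kappa^{r/2}.$$
Let $w:\{0,1\}^\kappa\to\{\pm1\}^\ell$ be the code of Fact C for correlation $\beta$, so that $\kappa\le\ell\le\kappa^{O(r)}$. Let $R=\kappa^{O(r^2)}$ be the number of subsets of $[\ell]$ of size at most $r$. The input length is $n=\kappa^{Cr^2}$ for a large integer constant $C$. In particular, $n\ge R^3$.

For uniform $\xi\in\{\pm1\}^\ell$, each value of $\sum_i\xi_i$ has probability at most $\ell^{-1/2}\le\gamma$. We may therefore fix an integer $t$ with
$$\theta\le\Pr\Big[\sum_i\xi_i\ge t\Big]\le\theta+\gamma. \tag{1}$$
Given a map $V:\{0,1\}^\kappa\to\{\pm1\}^\ell$, define
$$B_k=\{y\in\{0,1\}^\kappa:\langle V(y),w(k)\rangle\ge t\}.$$
A distribution on $\{0,1\}^\kappa$ is *diffuse* if every point has mass at most $1/n$.

### 3.1 An Encoding with Small Moments

**Lemma 4.** *There is a map $V$, computed by a circuit of size $\mathrm{poly}(R)$, such that:*

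1. *for every diffuse $P$, the moments $\mu_I=\mathbb E_{y\sim P}[V(y)_I]$ satisfy $\sum_{|I|\le r}\mu_I^2\le\Lambda^2$;*
2. *every $B_k$ has uniform measure at least $\theta-\gamma$.*

*Proof.* Let $K=R^2$. Choose $V$ so that its values are uniform and $K$-wise independent, by evaluating a random polynomial of degree less than $K$ over $\mathbb F_{2^\ell}$. We show that each property fails with probability less than $1/2$.

Identify the multilinear polynomials of degree at most $r$ on $\{\pm1\}^\ell$ with $\mathbb R^R$. The Euclidean norm is then the $L_2$ norm, and $|u(\xi)|\le\sqrt R\,\|u\|_2$ for all $\xi$. Fix $u$ with $\|u\|_2\le1$. By Fact B and Markov's inequality for the $\kappa$-th moment,
$$\Pr_\xi\big[|u(\xi)|>4\kappa^{r/2}\big]\le4^{-\kappa}.$$
So the probability that $K$ distinct strings $y$ satisfy $|u(V(y))|>4\kappa^{r/2}$ is at most $2^{\kappa K}4^{-\kappa K}=2^{-\kappa K}$.

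The unit ball has an $R^{-1/2}$-net of size at most $(3\sqrt R)^R$, and $(3\sqrt R)^R2^{-\kappa K}<1/2$. Moving to the nearest net point changes each value of $u$ by at most $1$. Hence, with probability more than $1/2$, every $u$ in the unit ball satisfies $|u(V(y))|\le4\kappa^{r/2}+1$ for all but at most $K$ strings $y$. For diffuse $P$ this gives
$$\big|\mathbb E_P[u(V(y))]\big|\le4\kappa^{r/2}+1+\frac Kn\sqrt R\le\Lambda .$$
The supremum of the left side over the unit ball is $(\sum_I\mu_I^2)^{1/2}$, which proves the first property.

For a fixed $k$, the events $y\in B_k$ are $4$-wise independent, and each has probability at least $\theta$ by (1). By the fourth moment bound, $B_k$ has measure below $\theta-\gamma$ with probability at most $3\cdot4^{-\kappa}\gamma^{-4}$. The sum of this bound over all $2^\kappa$ keys is less than $1/2$. ∎

Fix such a $V$. It is essential below that $\Lambda$ does not depend on $\ell$.

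### 3.2 Recovering the Key from a Biased Distribution

A *threshold vector* of $a\in\mathbb R^\ell$ is a vector that equals $+1$ where $a_i>s$ and $-1$ elsewhere, for some real $s$. There are at most $\ell+1$ of them.

> **Algorithm 1: Decode$(P)$**
>
> **Input:** the empirical distribution $P$ of a list of strings in $\{0,1\}^\kappa$.
>
> 1. Compute $\mu_I=\mathbb E_P[V(y)_I]$ for all $|I|\le r$.
> 2. For each $U\subseteq[\ell]$ with $|U|<r$, define $a^U\in\mathbb R^\ell$ by $a^U_i=\mu_{U\cup\{i\}}$ for $i\notin U$, and $a_i^U=0$ for $i\in U$.
> 3. Run the list decoder for $w$ on each threshold vector of each $a^U$, and on its negation. Return all keys found.

The algorithm runs in time polynomial in $n$ and its input length, and it returns $\mathrm{poly}(n)$ keys.

**Lemma 5.** *If $P$ is diffuse and $P(B_k)\ge\theta+3\gamma$, then the output of* Decode$(P)$ *contains $k$.*

*Proof.* By Fact A and (1), there is a polynomial $p$ of degree at most $r$ with $p(\xi)\ge\mathbf 1[\sum_i\xi_i\ge t]$ everywhere and $\mathbb E[p]\le\theta+2\gamma$. After averaging over permutations of the coordinates, we may write
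$$p(\xi)=\sum_{j=0}^r p_j\sum_{|I|=j}\xi_I .$$
Since $p\ge0$, we have $\|p\|_1=p_0\le1$. Fact B gives $\|p\|_2\le e^r$, and so $|p_j|\le e^r\binom\ell j^{-1/2}$.

Write $w=w(k)$. Substitute $\xi_i=V(y)_iw_i$ and take the expectation over $y\sim P$. This yields
$$\sum_{j=1}^rp_j\sum_{|I|=j}\mu_Iw_I\ \ge\ P(B_k)-p_0\ \ge\ \gamma .$$
Hence some $j\in[r]$ satisfies $\big|\sum_{|I|=j}\mu_Iw_I\big|\ge\frac{\gamma}{re^r}\binom\ell j^{1/2}$.

Let $U$ range over the sets of size $j-1$. Each $I$ of size $j$ equals $U\cup\{i\}$ in exactly $j$ ways, so
$$\sum_U|\langle a^U,w\rangle|\ \ge\ \Big|\sum_Uw_U\langle a^U,w\rangle\Big|\ \ge\ \frac{j\gamma}{re^r}\binom\ell j^{1/2}. \tag{2}$$
The same count and Lemma 4 give $\sum_U\|a^U\|^2\le j\Lambda^2$. Since $\ell\ge2r$, we have $\binom\ell{j-1}\le\frac{2j}\ell\binom\ell j$. By Cauchy–Schwarz,
$$\sum_U\|a^U\|\ \le\ j\Lambda\sqrt{2/\ell}\,\binom\ell j^{1/2}. \tag{3}$$
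Comparing (2) and (3), some nonzero $a=a^U$ satisfies
$$|\langle a,w\rangle|\ge\alpha\sqrt\ell\,\|a\|,\qquad\text{where }\ \alpha=\frac{\gamma}{2re^r\Lambda}\ge2\kappa^{-r}.$$
The last inequality holds because $\kappa\ge2r$ and $r$ is large.

It remains to round $a$. Rescale it so that $\|a\|^2=\ell$, and hence $|\langle a,w\rangle|\ge\alpha\ell$. Clipping the entries to $[-2/\alpha,2/\alpha]$ changes the inner product by at most
$$\sum_{i:\,|a_i|>2/\alpha}|a_i|\le\frac\alpha2\|a\|^2=\frac{\alpha\ell}2 .$$
Multiplying the clipped vector by $\alpha/2$ gives $a'\in[-1,1]^\ell$ with $|\langle a',w\rangle|\ge\alpha^2\ell/4\ge\beta\ell$.

Now $a'$ is the average of its threshold vectors over a uniform threshold in $[-1,1]$. Each of these is also a threshold vector of $a$. One of them, or its negation, therefore has inner product at least $\beta\ell$ with $w(k)$, and the list decoder finds $k$. ∎

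### 3.3 Learning Above the Threshold

Let $F_k:\{0,1\}^\kappa\to\{0,1\}^\kappa$ be the pseudorandom functions of Fact D. A *header* is a self-delimiting description of $(\kappa,r,t,V)$, padded to $n-2\kappa$ bits, where $n=\kappa^{Cr^2}$. For a header $\sigma$ and a key $k$, define
$$c_{\sigma,k}=\{(\sigma,y,F_k(y)):y\in B_k\}\subseteq\{0,1\}^n .$$
Let $\sigma^*$ be the header of the objects fixed above, and let
$$\mathcal C_n=\{\emptyset\}\cup\{c_{\sigma^*,k}:k\in\{0,1\}^\kappa\}.$$

The learner is not given $\sigma^*$. It runs Decode with every well-formed header that it encounters. This takes polynomial time whether or not that header's $V$ satisfies Lemma 4.

> **Algorithm 2: Learn-Above-Threshold**
>
> **Input:** a labeled training sample $S$ of size $m$, and a test sample of size $m'$.
>
> **Case 1: $S$ has at least $n$ distinct positive points.**
> 1. Run Decode on the strings $y$ of $n$ such points. Let $\mathcal L$ be the set of resulting concepts that are consistent with $S$.
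> 2. Predict the common value where all members of $\mathcal L$ agree. Abstain elsewhere.
>
> **Case 2: otherwise.**
> 1. Call a pair $(\sigma,y)$ *heavy* if more than $m'/n^2$ test examples begin with it. Let $A$ be the set of test examples that begin with a heavy pair.
> 2. For each header $\sigma$, run Decode on the strings $y$ of the test examples outside $A$ that have header $\sigma$, counted with multiplicity. Let $\mathcal L$ be the set of resulting concepts that are consistent with $S$.
> 3. Predict $+1$ on the positive points of $S$. Abstain on $(A\cup\bigcup\mathcal L)\setminus S$. Predict $-1$ elsewhere.

**Lemma 6.** *For suitable $m,m'=\mathrm{poly}(n,1/\eta,\log(1/\delta))$, Algorithm 2 is a PQ learner for $\mathcal C_n$ with error $\theta+4\gamma$ and rejection rate $\eta$.*

*Proof.* Let $c$ be the target, and let $\widehat{\mathcal Q}$ be the empirical test distribution. There are at most $2^{(n+1)n^2}$ sets of the form $c\setminus Z$ with $|Z|\le n^2$. Choose $m'=\mathrm{poly}(n,\log(1/\delta))$ so that, with probability $1-\delta/2$, the measures $\widehat{\mathcal Q}$ and $\mathcal Q$ agree within $1/n$ on all of them.

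*Rejection rate.* In both cases the abstention region contains no point of $S$. It is determined by $\mathcal L$, a subset of $A$, and fewer than $n$ positive points. It thus has a description of $b=\mathrm{poly}(n,m')$ bits, where $b$ does not depend on $m$. Take $m=O((b+\log(1/\delta))/\eta)$. With probability $1-\delta/2$, the sample $S$ meets every set with such a description whose $\mathcal D$-mass exceeds $\eta$. The rejection rate is then at most $\eta$.

*Error in Case 1.* Distinct positive points have distinct strings $y$, and all of these lie in $B_k$, where $c=c_{\sigma^*,k}$. Lemma 5 gives $c\in\mathcal L$, so the predictor never errs.

*Error in Case 2.* All errors lie in $c\setminus A$, and there are none if $c\in\mathcal L$. Suppose first that $\widehat{\mathcal Q}(c\setminus A)\ge\theta+3\gamma$, and write $c=c_{\sigma^*,k}$. The examples outside $A$ with header $\sigma^*$ then form at least a $1/n$ fraction of the test sample. Each $y$ occurs among them at most $m'/n^2$ times, so the distribution $P$ passed to Decode is diffuse. Also $P(B_k)\ge\theta+3\gamma$. Lemma 5 gives $c\in\mathcal L$.

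Suppose instead that $\widehat{\mathcal Q}(c\setminus A)<\theta+3\gamma$. There are at most $n^2$ heavy pairs, and each begins at most one point of $c$. So $|c\cap A|\le n^2$, and our choice of $m'$ gives $\mathcal Q(c\setminus A)\le\theta+3\gamma+1/n\le\theta+4\gamma$. ∎

### 3.4 Hardness Below the Threshold

Let $\mathcal D$ be uniform on $\{\sigma^*\}\times\{0,1\}^{2\kappa}$.

**Lemma 7.** *Let $r\le\log\kappa$. Suppose that a $\mathrm{poly}(n)$-time algorithm $\mathcal A$ with membership queries TDS learns $\mathcal C_n$ under this $\mathcal D$, with error $\theta-9\gamma$ and $\delta=1/3$. Then an oracle circuit of size $\mathrm{poly}(n)$ distinguishes $F_k$ from a random function with advantage $1/3-o(1)$.*

*Proof.* Given an oracle $O$, run $\mathcal A$ on training points from $\mathcal D$ labeled $-1$, and answer its queries with $-1$. Give it test points $(\sigma^*,y,O(y))$ with $y$ uniform. Output $1$ if any of the following occurs.

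- **(a)** Some training point or query has the form $(\sigma^*,y,O(y))$.
- **(b)** $\mathcal A$ rejects.
- **(c)** $\mathcal A$ outputs $h$, and the following attack succeeds. Draw $n^2$ new test points, keep those on which $h$ returns $+1$, and run Decode on their strings $y$. Then draw a fresh uniform $y'$. The attack succeeds if some returned key $k'$ has $F_{k'}(y')=O(y')$.

Note that $\mathrm{poly}(n)2^{-\kappa}=o(1)$. In particular, all sampled strings $y$ are distinct with probability $1-o(1)$.

Suppose that $O$ is a random function. The training points and queries are independent of $O$, so (a) has probability $o(1)$. So does (c), because $O(y')$ is a fresh uniform string with probability $1-o(1)$. The view of $\mathcal A$ is within statistical distance $o(1)$ of a run with target $\emptyset$ and $\mathcal Q=\mathcal D$. By completeness, we output $1$ with probability at most $1/3+o(1)$.

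Now suppose that $O=F_k$, and let $\mathcal Q$ be the law of $(\sigma^*,y,F_k(y))$. Unless (a) occurs, the simulation coincides with a true run on target $c_{\sigma^*,k}$. With probability at least $2/3$, the true run either rejects or returns an $h$ with error at most $\theta-9\gamma$. The error of $h$ equals $\Pr[y\in B_k]-\Delta$, where
$$\Delta=\Pr_{\mathcal Q}[h=1,\ y\in B_k]-\Pr_{\mathcal Q}[h=1,\ y\notin B_k].$$
For such an $h$, the second part of Lemma 4 gives $\Delta\ge8\gamma$.

With probability $1-o(1)$, the empirical value of $\Delta$ in the attack is then at least $6\gamma$. In that case at least $6\gamma n^2\ge n$ distinct strings are kept. The fraction of them in $B_k$ is at least $1/2+3\gamma\ge\theta+3\gamma$. By Lemma 5, Decode returns $k$, and (c) occurs. Altogether we output $1$ with probability at least $2/3-o(1)$. ∎

*Proof of Theorem 3.* Let $s(\kappa)$ be the least size of an oracle circuit that distinguishes $F_k$ from a random function with advantage at least $1/4$. Fact D gives $s(\kappa)=\kappa^{\omega(1)}$. Choose $r=r(\kappa)\to\infty$ so slowly that $r\le\log\kappa$ and $\kappa^{r^3}\le s(\kappa)$. Then $\gamma\to0$, and $s(\kappa)\ge n^{r/C}=n^{\omega(1)}$.

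Use the class above at the lengths $n$ that arise in this way, choosing one $\kappa$ for each. At all other lengths, put $\mathcal C_n=\{\emptyset\}$ and $\gamma=0$. Algorithm 2 never errs on the empty target.

The second part now follows from Lemma 7, and the PQ learner is given by Lemma 6. To obtain the TDS learner, run the PQ learner with $\eta=1/n$ and estimate its abstention probability under $\mathcal Q$ to within $1/n$. Accept if the estimate is at most $2/n$, and replace $\bot$ by $-1$. This is complete, and it adds at most $3/n\le\gamma$ to the error on nonempty targets. ∎

## 4 The Tradeoff Between Error and Rejection

**Theorem 8.** *Let $\mathcal C$ be any class, and let $\varepsilon,\eta\in(0,1)$ be constants. If $\varepsilon>\tau(\mathcal C)(1-\eta)$, then $\mathcal C$ has an efficient PQ learner with error $\varepsilon$ and rejection rate $\eta$. If $\varepsilon<\tau(\mathcal C)(1-\eta)$, then it has none.*

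We need two reductions that lose no constant factor. From now on, $\gamma$ denotes an arbitrarily small positive constant. Unless stated otherwise, estimates and subroutines are run with enough confidence that all of them succeed with probability $1-\delta/2$, and we assume that they do. Conditional distributions are sampled by rejection sampling.

**Lemma 9.** *An efficient TDS learner with error $\varepsilon$ yields an efficient PQ learner with error $\varepsilon+3\gamma$ and rejection rate $2\gamma$.*

*Proof.* We follow [KPSV26], omitting their majority vote. Let $\mathcal A$ be the TDS learner with failure probability $\delta_0=\min\{0.01,\gamma\delta/4\}$. Let $a=1/\mathrm{poly}(n,1/\delta)$ be the advantage that Fact E guarantees for it. Put $T=\lceil32a^{-2}\ln(1/\gamma)\rceil$ and $p_0=\gamma/(T+1)^2$.

We build a randomized branching program level by level. Its nodes are the pairs $v=(i,s)$ with $0\le i\le T$ and $|s|\le i$, and its root is $(0,0)$. Write $\mathcal D(v)$ and $\mathcal Q(v)$ for the probabilities of reaching $v$, and $\mathcal D_v,\mathcal Q_v$ for the conditional laws of the input. At a node with $i<T$, estimate both probabilities to within $p_0/4$ and proceed as follows.

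1. If the estimate of $\mathcal D(v)$ is at most $p_0/2$, make $v$ a leaf that abstains. Otherwise, if the estimate of $\mathcal Q(v)$ is at most $p_0/2$, make it a leaf that predicts $+1$.
2. Otherwise, estimate to within $0.1$ the probability that $\mathcal A$ accepts $(\mathcal D_v,\mathcal Q_v)$. If the estimate is at least $0.6$, rerun $\mathcal A$ until it accepts, and make $v$ a leaf that uses the resulting hypothesis.
3. Otherwise, Fact E gives a $\{0,1\}$-valued $\varphi$ with $\mathbb E_{\mathcal D_v}\varphi-\mathbb E_{\mathcal Q_v}\varphi\ge a$. Compute $\mu\in[0,1]$ within $a/4$ of the midpoint of these expectations. Send $x$ to $(i+1,s\pm1)$, using a random sign with mean $\varphi(x)-\mu$.

At level $T$, predict $+1$ if $s>0$, and abstain otherwise.

In rule 3, the sign has mean at least $a/4$ under $\mathcal D_v$ and at most $-a/4$ under $\mathcal Q_v$. Choose $\lambda$ with $\tanh\lambda=a/4$. From one level to the next, the sum $\sum_s\mathcal D(i,s)e^{-\lambda s}$ is multiplied by at most
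$$\cosh\lambda-\tfrac a4\sinh\lambda=\sqrt{1-a^2/16}\le e^{-a^2/32}.$$
So the abstaining nodes at level $T$ have $\mathcal D$-mass at most $\gamma$. By symmetry, the predicting nodes there have $\mathcal Q$-mass at most $\gamma$. The leaves of rule 1 add at most $\gamma$ to the rejection rate and at most $\gamma$ to the error.

At a leaf of rule 2, $\mathcal A$ accepts with probability at least $1/2$. Its hypothesis therefore has $\mathcal Q_v$-error above $\varepsilon$ with probability at most $2\delta_0$. The routing does not depend on these hypotheses. By Markov's inequality, the leaves where this happens have total $\mathcal Q$-mass at most $\gamma$, except with probability $\delta/2$. The remaining leaves of rule 2 contribute at most $\varepsilon$ to the error. ∎

**Lemma 10.** *An efficient PQ learner with error $\varepsilon$ and rejection rate $\eta<1$ yields an efficient TDS learner with error $\varepsilon/(1-\eta)+8\gamma$.*

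*Proof.* Choose $T$ with $\eta^T\le\gamma$, and put $u=\gamma/(T+1)$. We construct a sequence of predictors. A point is *active* at time $i$ if the first $i$ predictors abstain on it. Let $d_i$ and $q_i$ be the probabilities of being active under $\mathcal D$ and $\mathcal Q$. For $i=0,\dots,T$, compute estimates $\hat d_i,\hat q_i$ to within $u$, and use the first rule that applies.

1. If $\hat q_i>\eta^i+u$, reject.
2. If $i=T$ or $\hat q_i\le5u$, accept.
3. If $\hat d_i<2u$, reject.
4. Obtain the next predictor by running the PQ learner on $\mathcal D$ and $\mathcal Q$ conditioned on being active.

The output hypothesis follows the first predictor that does not abstain, and returns $-1$ if all of them abstain.

If $\mathcal D=\mathcal Q$, then $q_i=d_i\le\eta^i$, so neither rejection rule is used. If we accept at time $j$, then $q_i\le\eta^i+2u$ for all $i\le j$, and $q_j\le6\gamma$. The error is at most $\varepsilon\sum_{i<j}q_i+q_j\le\varepsilon/(1-\eta)+8\gamma$. ∎

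*Proof of Theorem 8.* Write $\tau=\tau(\mathcal C)$. If an efficient PQ learner exists, Lemma 10 gives $\tau\le\varepsilon/(1-\eta)$.

Conversely, suppose that $\varepsilon>\tau(1-\eta)$. Lemma 9 gives a PQ learner with error $\tau+4\gamma$ and rejection rate $2\gamma$. Let its predictor also abstain independently with probability $\eta-2\gamma$. The rejection rate is at most $\eta$. The error is at most $(\tau+4\gamma)(1-\eta+2\gamma)$, which is below $\varepsilon$ for small $\gamma$. ∎

## 5 Boosting for Classes Closed Under XOR

For a function $f$, put $f^{\oplus d}(x_1,\dots,x_d)=\prod_if(x_i)$. Let $\mathcal C^{\oplus d}=\{f^{\oplus d}:f\in\mathcal C\}$.

**Theorem 11.** *For every class $\mathcal C$ and every odd $d$,*
$$1-2\tau(\mathcal C^{\oplus d})\le(1-2\tau(\mathcal C))^d .$$
*Consequently, $\tau\in\{0,1/2\}$ for halfspaces over $\{0,1\}^n$, and for decision trees over $\{0,1\}^n$ with at most $n$ leaves.*

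A TDS learner vouches only for a hypothesis of its own choice. The following lemma makes it vouch for ours, with almost no loss.

**Lemma 12.** *Suppose that a class has an efficient TDS learner with error $(1-\rho)/2$, for a constant $\rho>0$. Then there are a constant $\zeta=\zeta(\rho,\gamma)>0$ and an efficient test which, given any deterministic hypothesis $h$, satisfies the following with probability $1-\delta$.*

- *If it accepts, then $\mathbb E_{\mathcal Q}[fh]\ge\rho-\gamma$.*
- *If $\mathcal D=\mathcal Q$ and $\Pr_{\mathcal D}[h\ne f]\le\zeta$, then it accepts.*

*Proof.* Fix an integer $T>e^{4/(\rho\gamma)}$, and put $\zeta=1/T$. Each point $x$ performs a walk $W_i(x)$ with steps $\pm1$, which starts at $W_0=0$ and stops on reaching $1$. The point is *active* until its walk stops. Let $d_i$ and $q_i$ be the probabilities of being active at time $i$ under $\mathcal D$ and $\mathcal Q$.

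For $i=0,\dots,T-1$, put $u_i=\gamma/(i+1)$ and estimate $d_i,q_i$ to within $u_i/8$. Accept if $\hat q_i\le3u_i/4$. Otherwise, reject if $\hat d_i\le u_i/4$. Otherwise, run the TDS learner on the two distributions conditioned on being active, and reject if it rejects. If it returns $H_i$, set $W_{i+1}=W_i+H_ih$ on the active points. Reject if all $T$ rounds are completed.

The soundness of the learner gives
$$\mathbb E_{\mathcal Q}[fhW_i]=\sum_{j<i}q_j\,\mathbb E_{\mathcal Q}[fH_j\mid\text{active at time }j]\ \ge\ \rho\sum_{j<i}q_j. \tag{4}$$

Suppose that we accept at time $i$. Then $q_i\le u_i$. Since $q_0=1$, we have $i\ge1$, and the right side of (4) is at least $\rho$. Now $W_i=1$ on inactive points, and $|W_i-1|\le i+1$ on active ones. Therefore $\mathbb E_{\mathcal Q}[fh]\ge\rho-(i+1)q_i\ge\rho-\gamma$.

Now suppose that $\mathcal D=\mathcal Q$ and $\Pr[h\ne f]\le\zeta$. The only way to reject is to complete all $T$ rounds, which requires $q_i\ge u_i/2$ for every $i<T$. Then (4) gives $\mathbb E[fhW_T]\ge(\rho\gamma/2)\ln T>2$. But $fhW_T\le1$ where $h=f$, and $fhW_T\le T$ elsewhere. So $\mathbb E[fhW_T]\le1+T\zeta=2$, a contradiction. ∎

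*Proof of Theorem 11.* We may assume that $\tau(\mathcal C^{\oplus d})<1/2$. Fix $0<\gamma<\rho<1-2\tau(\mathcal C^{\oplus d})$. Since $d$ is odd, $f^{\oplus d}(x,\dots,x)=f(x)$, and so $\tau(\mathcal C)<1/2$. A TDS learner run with $\mathcal Q=\mathcal D$ is a PAC learner, so $\mathcal C$ is weakly PAC learnable.

Let $\zeta$ be the constant that Lemma 12 gives for $\mathcal C^{\oplus d}$. By Fact F we can find $h$ with $\Pr_{\mathcal D}[h\ne f]\le\zeta/d$. Run the test of Lemma 12 on $h^{\oplus d}$, with the product distributions $\mathcal D^d$ and $\mathcal Q^d$. Output $h$ if the test accepts, and reject otherwise.

This learner is complete. Upon acceptance, $(\mathbb E_{\mathcal Q}[fh])^d\ge\rho-\gamma$, and since $d$ is odd, $\mathbb E_{\mathcal Q}[fh]\ge(\rho-\gamma)^{1/d}$. Thus $1-2\tau(\mathcal C)\ge(\rho-\gamma)^{1/d}$. Taking limits in $\rho$ and $\gamma$ proves the inequality.

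A halfspace over $\{0,1\}^n$ is the sign of an affine function that does not vanish on the cube. A product of $d$ copies of this function is linear in $(1,x_1)\otimes\dots\otimes(1,x_d)\in\{0,1\}^{(n+1)^d}$. Similarly, the XOR of $d$ trees with at most $n$ leaves is a tree with at most $n^d$ leaves, whose input we can pad. For both classes, then, $\tau(\mathcal C^{\oplus3})\le\tau(\mathcal C)$. Hence $1-2\tau\le(1-2\tau)^3$, which forces $\tau\in\{0,1/2\}$. ∎

## Discussion

Under distribution shift, the best efficiently achievable error is a numerical invariant of the concept class. It is shared by the TDS and PQ models, and it can be any number between $0$ and $1/2$.

Our classes are designed for this purpose, and we do not know whether a familiar class has an intermediate threshold. Conjunctions are a natural candidate to examine, since the closure argument of Theorem 11 does not apply to them. Also, the window around $\theta$ in Theorem 3 closes slowly. It would be interesting to know whether its width can be made inverse polynomial in $n$.

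## A Useful Facts

In Facts A and B, expectations and norms are taken under the uniform distribution on $\{\pm1\}^\ell$.

**Fact A (Sandwiching [DGJSV10]).** For every halfspace $b:\{\pm1\}^\ell\to\{0,1\}$ and every $\gamma\in(0,1/2)$, there is a polynomial $p$ of degree $O(\gamma^{-2}\log^2(1/\gamma))$ with $p\ge b$ pointwise and $\mathbb E[p]\le\mathbb E[b]+\gamma$. In particular, degree $r$ suffices for $\gamma=r^{-1/3}$ once $r$ is large.

**Fact B (Hypercontractivity [O'D14, Theorems 9.21 and 9.22]).** If $u$ has degree at most $r$, then $\|u\|_q\le(q-1)^{r/2}\|u\|_2$ for all $q\ge2$, and $\|u\|_2\le e^r\|u\|_1$.

**Fact C (List decoding [GS00, STV01]).** For all $\kappa$ and $\beta>0$, there is an injective map $w:\{0,1\}^\kappa\to\{\pm1\}^\ell$, computable in time $\mathrm{poly}(\kappa/\beta)$, with the following property. Given $a\in\{\pm1\}^\ell$, one can list all $k$ with $\langle a,w(k)\rangle\ge\beta\ell$ in time $\mathrm{poly}(\kappa/\beta)$.

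**Fact D (Pseudorandom functions [GGM86, HILL99]).** Under the assumption of Theorem 3, there are polynomial-time computable functions $F_k:\{0,1\}^\kappa\to\{0,1\}^\kappa$, for $k\in\{0,1\}^\kappa$, with the following property. Oracle circuits of size $\mathrm{poly}(\kappa)$ have negligible advantage in distinguishing $F_k$, for uniform $k$, from a uniformly random function.

**Fact E (Weak distinguishers [KPSV26, Lemma 5]).** Suppose that a TDS learner with failure probability $0.01$ uses $m$ test samples and rejects $(\mathcal D,\mathcal Q)$ with probability at least $0.02$. Then, with probability $1-\delta$, one can find a randomized $\{0,1\}$-valued circuit $\varphi$ with $\mathbb E_{\mathcal D}\varphi-\mathbb E_{\mathcal Q}\varphi=\Omega(1/m)$. The time needed is polynomial in the learner's running time and $\log(1/\delta)$.

**Fact F (PAC boosting [Sch90]).** A class that is efficiently PAC learnable to some constant error below $1/2$, under all distributions, is PAC learnable to error $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon,1/\delta)$ with a deterministic hypothesis. A randomized weak hypothesis can first be made deterministic by sampling its coins and validating on labeled data.
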